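# Differentially Private Link Prediction without the Dependency Cost, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Link predictors score a pair of nodes from the subgraph around it. One link lies in many such subgraphs, and existing private methods add noise that grows with this dependency level, hence with the node degree. We show that a polynomial-time algorithm can avoid this cost if a small relative error is allowed. Our mechanism answers polynomially many adaptively chosen weighted counts of constant-size subgraphs under link differential privacy, on every graph. The error of each answer is an $\alpha$ fraction of the count, plus a polylogarithmic multiple of the largest contribution of one existing link to that count. In particular, the common-neighbor counts of all pairs can be released with relative error $\alpha$ and polylogarithmic additive error. For graph neural networks (GNNs) on sampled path subgraphs, predictions and gradients can be released accurately for all well-connected pairs, and training then has dependency level one. We also prove that the relative error is necessary and that, assuming the hardness of sparse noisy parities, the exponent of the running time must grow with the number of hops.

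**Index Terms**—Differential privacy, Link prediction, Subgraph counting, Data dependency

## I. INTRODUCTION

Link prediction asks which pairs of nodes in a graph are likely to be linked. Classical heuristics count short paths between the two nodes [2], and subgraph-based GNNs (SGNNs) learn a function of the surrounding subgraph [3]. When links are sensitive, both the trained model and its predictions can disclose them.

Ran et al. [1] identified *data dependency* as the central obstacle to differential privacy (DP) in this setting. If one link lies in $M$ training subgraphs, their gradient noise is proportional to $M$. They limit $M$ by projecting the graph to maximum degree $\theta$ and by keeping only the paths of at most $k$ hops between the two nodes. Their bound on $M$ is $2\theta$ for $k=2$ and grows exponentially with $k$. They ask for a sensitivity analysis that suits many subgraph constructions, and they suggest local sensitivity as a route. The difficulty appears already for the simplest heuristic.

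**Example 1.** *One link changes the number of common neighbors of a given pair by at most one, so a single score can be released with constant noise. However, that link can change about $2\theta$ scores. Releasing all of them by the Gaussian mechanism takes noise of order $\sqrt\theta$. In an $n$-node graph with $\theta=\sqrt n$, a pair with $n^{0.1}$ common neighbors then looks like a pair with none.*

Two lines of work address parts of this problem. **The first calibrates noise to the actual graph** [8], [9]. It handles one subgraph count well, but pays for composition over many counts. **The second learns a public model of the data** [13], [14]. It handles many counts, provided that they are linear in the records. Treating paths as records makes path counts linear, but one link then changes many records, and the dependency level returns.

We obtain the advantages of both in polynomial time. Our contributions are as follows.

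- We answer adaptively chosen subgraph counts with relative error $\alpha$ and an additive error governed by each count's own local sensitivity (Theorem 1). Neither the degree nor the dependency level appears. We know of no earlier polynomial-time mechanism with such a guarantee, even for common neighbors.
- We apply this to bounded-hop path heuristics, and to training and inference for SGNNs on sampled path subgraphs (Corollary 1 and Theorem 2).
- We show that purely additive error must be $\Omega(\sqrt\theta)$, and that under a hardness assumption no single polynomial running time serves all hop counts (Theorems 3 and 4).

Section II reviews related work, and Section III states the main theorem. Section IV presents the mechanism, Section V applies it to path subgraphs, and Section VI analyzes it. Section VII gives the lower bounds, and Section VIII concludes. Proofs are in the Appendix.

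## II. RELATED WORK

Private GNNs perturb the input graph [4], the aggregation step [5], or the gradients [1]. Gradient perturbation protects the parameters, but does not cover predictions later computed from the private graph. Machanavajjhala et al. [6] prove limits on private recommendation for poorly connected users. Epasto et al. [7] release personalized PageRank from a given source.

For one subgraph or join count, Chen and Zhou [8] and Dong et al. [9] achieve error nearly proportional to the largest contribution of one participant. For general families of join queries, the bounds of [10] depend on the sensitivity of the whole answer vector, and those of [11] grow with the square root of the total join size. Chen et al. [12] treat the special family of range queries.

The closest earlier result is PREM, by Ghazi et al. [14], which builds on private multiplicative weights [13]. It answers a fixed family of *linear* queries with relative error and polylogarithmic additive error. This is essentially the non-adaptive, degree-one case of Theorem 1, with better exponents. Relative-error cut release [15] also concerns linear queries.

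Several of our ingredients are known.

- Charging a record only for the positive tests that involve it comes from [16], [17]. Our proof of that step follows [18].
- Deferring a shrinking part of the data to later rounds appears in PREM.
- The weight update is the unnormalized exponentiated gradient rule [19].
- Taking the largest of several truncated underestimates comes from [9], and controlling a polynomial by all its partial derivatives comes from [20].
- The lower bounds adapt reconstruction [21] and tracing [22], [23] arguments.

The new elements are a recursion on the degree, which privately reads the learner's own updates, and a hierarchy on sets of links, which bounds the privacy cost of every link.

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

Let $G=(V,E)$ be an undirected graph on $n$ public nodes, with public node features. Let $U$ be the set of node pairs, $N=|U|\ge2$, and let $x\in\{0,1\}^U$ be the indicator of $E$. Fix an integer $w$. A *tuple* is a nonempty set $S\subseteq U$ with $|S|\le w$. It is *present* if $S\subseteq E$. There are at most $N^w$ tuples. Running times count operations on real numbers, including exponentiation.

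**TABLE I: Notations**

| Notation | Description |
|---|---|
| $z=(z_e)_{e\in U}$ | Formal variables |
| $z^S$, $x^S$ | Products of $z_e$, respectively $x_e$, over $e\in S$ |
| $\partial_S p$ | Derivative of $p$ in all variables of $S$ |
| $p\preceq p'$ | Coefficientwise inequality of polynomials |
| $\alpha$, $\Lambda$ | Relative error and additive overhead |

### B. Subgraph Queries

**Definition 1 (Query).** *A query of degree at most $w$ is a polynomial $q(z)=\sum_{I\subseteq U,\,|I|\le w}c_Iz^I$ with all $c_I\ge0$. Its monomials are the sets $I$ with $c_I>0$. Its down sensitivity on $G$ is*

$$\mathrm{DS}(q)=\max_{e\in E}\partial_eq(x),$$

*with $\mathrm{DS}(q)=0$ if $E$ is empty.*

Thus $q(x)$ is a weighted count of subgraphs with at most $w$ links. The quantity $\mathrm{DS}(q)$ is the largest drop in this count when one existing link is deleted. It is called local empirical sensitivity in [8], and it is at most the local sensitivity.

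### C. Link-level Differential Privacy

**Definition 2 (Link DP).** *An interactive mechanism is $(\varepsilon,\delta)$-link DP if, for every analyst, all graphs $G,G'$ differing in one link, and every set $O$ of transcripts,*

$$\Pr\nolimits_G[O]\le e^\varepsilon\Pr\nolimits_{G'}[O]+\delta.$$

### D. Problem Formulation

We want to answer many queries so that the error of each depends on its own down sensitivity, however many other queries share its links. Our main result achieves this.

**Theorem 1.** *For every fixed $w$ there is a constant $c_w$ such that the following holds for all $\alpha,\varepsilon\in(0,1]$, $\beta,\delta\in(0,1/2]$ and $Q\ge1$. There is an $(\varepsilon,\delta)$-link DP mechanism that answers $Q$ adaptively chosen queries of degree at most $w$ in time $Q\cdot n^{O(w^2)}$. On every graph, with probability at least $1-\beta$, every answer $\hat q$ is nonnegative and satisfies*

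$$(1-\alpha)\,q(x)-\Lambda\cdot\mathrm{DS}(q)\ \le\ \hat q\ \le\ q(x), \tag{1}$$

*where*

$$\Lambda=O\!\left(\Big(\frac{\log(nQ/(\beta\delta))}{\alpha\varepsilon}\Big)^{c_w}\right).$$

The proof uses nothing about $U$ except its size. With $U$ the set of possible database rows and $N$ in place of $n$, it also covers weighted counts over $w$-way joins, including self-joins.

## IV. PRIVATE RELEASE OF SUBGRAPH QUERIES

### A. Overview

The mechanism for degree $w$ uses one copy of the mechanism for degree $w-1$, called READ. It has four parts.

**Prediction.** Every tuple $S$ has a public weight $X_S$, which stands in for $x^S$. In each monomial of a query we replace one tuple, its *core*, by that weight. The result has lower degree, so READ can evaluate it.

**Verification.** Two noisy comparisons check the prediction. A link pays, in essence, only for failed checks, in proportion to its influence on them.

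**Learning.** A failed check triggers a multiplicative update of the weights. The update direction depends on other private links and cannot be published. Its running sum, however, is a difference of two queries of lower degree, and READ can evaluate these.

**Promotion.** A tuple that has been involved in too many updates moves up a level, where it takes priority as a core. The total size of the updates at a level is bounded in terms of the present tuples that reach it. As a result, the levels shrink geometrically, and each link pays at only $O(\log N)$ levels.

To separate the noise from the combinatorics, we use deterministic algorithms that access $x$ only through calls TEST$(p)$. Here $p$ is a multilinear real polynomial, and the outcome is a bit. An execution is *valid* if outcome 1 occurs only when $p(x)>-1$, and outcome 0 only when $p(x)<1$.

**Definition 3 (Reader).** *Such an algorithm is a $(w,\alpha,\kappa,\Lambda)$-reader if the following hold for every $x$ and every valid execution on queries of degree at most $w$.*

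- *(R1) Each query receives a nonnegative answer satisfying (1).*
- *(R2) For every $e\in U$, each test has $|\partial_ep(x)|\le\kappa$. Moreover, the sum of $|\partial_ep(x)|$ over all tests with outcome 1 is at most $\kappa$.*

### B. Implementation

*1) Parameters and state:* A query of degree zero is a constant. It is answered exactly with no tests, and we take $\Lambda=1$. For $w\ge1$ and $\alpha,\kappa\in(0,1]$, put

$$L=\lceil(w+1)\log_2N\rceil,\qquad \gamma=\frac{\alpha}{10},\qquad K=\frac{2^{w+3}L^2}{\gamma},\qquad \alpha'=\frac{\gamma}{48K}.$$

Let READ be a $(w-1,\alpha',\kappa/2,\Lambda')$-reader with $\Lambda'\ge1$, and put

$$\rho=\frac{\Lambda'L}{\alpha'},\qquad \iota=\frac{\gamma\kappa}{4},\qquad \xi=N^{-(w+1)},\qquad t_S=\kappa\rho^{-|S|},\qquad \Lambda=\frac{32L\rho^w}{\iota}.$$

If $\Lambda\ge N$, we answer with the constant term $c_\emptyset$. This satisfies (1), because $q(x)-c_\emptyset\le N\cdot\mathrm{DS}(q)$. From now on assume $\Lambda<N$, so that $\rho^w<N$.

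Each tuple $S$ has a level $\mathrm{lev}(S)$, initially 0, and a weight $X_S$, initially $\xi$. It also has three polynomials $W_S,A_S^+,A_S^-$, initially zero. This state and the state of READ persist across queries.

The *level* of a nonempty monomial $I$ is the largest level of a tuple contained in $I$. Its *core* is the first tuple contained in $I$ that attains this level, in a fixed order.

*2) Answering a query:* Algorithm 1 tries several sensitivity thresholds. For each one, it removes the monomials that violate the threshold and passes the rescaled remainder to Algorithm 2.

---

**Algorithm 1: ANSWER$(q)$**

1. **for** each $\tau=2^i\rho^wc_I$, where $I$ is a nonempty monomial of $q$ and $i\in\{0,\dots,L\}$:
2. &emsp;$q_\tau\leftarrow q-c_\emptyset$
3. &emsp;**while** SCAN$(q_\tau,\tau)$ returns a tuple $S$: delete from $q_\tau$ all monomials containing $S$
4. &emsp;$a_\tau\leftarrow(2\tau/\iota)\cdot$ESTIMATE$(\iota q_\tau/(2\tau))$
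5. **return** $c_\emptyset+\max(\{0\}\cup\{a_\tau\}_\tau)$

**Function** SCAN$(p,\tau)$: return the first tuple $S$ with $\rho^{|S|}\,\mathrm{READ}(\partial_Sp)>\tau$, or $\bot$ if there is none.

---

**Algorithm 2: ESTIMATE$(F)$**, where $F=\sum_{I\ne\emptyset}f_Iz^I$

1. **for** $\ell=0,\dots,L-1$:
2. &emsp;**for** each tuple $S$: $g_S\leftarrow\sum f_Iz^{I\setminus S}$, summed over the $I$ with level $\ell$ and core $S$
3. &emsp;$P\leftarrow\sum_Sz^Sg_S$ and $\hat P\leftarrow\sum_SX_Sg_S$
4. &emsp;**if** SCAN$(\hat P,2\iota)$ returns a tuple $T$: LEARN$(\ell,-,(\partial_Tg_S)_S)$ and restart at line 1
5. &emsp;$v\leftarrow\mathrm{READ}(\hat P)$
6. &emsp;**if** TEST$(P-(1+5\gamma)v-4)=1$: LEARN$(\ell,+,(g_S)_S)$ and restart at line 1
7. &emsp;**if** TEST$((1-5\gamma)v-2-P)=1$: LEARN$(\ell,-,(g_S)_S)$ and restart at line 1
8. &emsp;$u_\ell\leftarrow(1-5\gamma)v-3$
9. **return** $\sum_\ell u_\ell$

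**Function** LEARN$(\ell,\sigma,(g_S)_S)$:

10. $P\leftarrow\sum_Sz^Sg_S$
11. **for** each tuple $S$: add $\partial_SP$ to $W_S$, and add $g_S$ to $A_S^\sigma$
12. **for** each tuple $S$:
13. &emsp;**if** $\mathrm{READ}(W_S)\ge Kt_S$: increase $\mathrm{lev}(S)$ by one and reset $W_S,A_S^+,A_S^-$ to zero
14. &emsp;$X_S\leftarrow\xi\exp\big((\mathrm{READ}(A_S^+)-\mathrm{READ}(A_S^-))/t_S\big)$

---

Every polynomial passed to READ has nonnegative coefficients and degree at most $w-1$.

*3) Sensitivity analysis:* Lemmas 1–4 concern a valid execution. For a query $p$, define

$$\|p\|=\max_S\rho^{|S|}\,\partial_Sp(x),$$

where $S$ ranges over all tuples, present or not. This quantity is monotone under $\preceq$. If $S$ is a tuple or is empty, the definition gives

$$\mathrm{DS}(\partial_Sp)\le\rho^{-|S|-1}\|p\|. \tag{2}$$

**Lemma 1.** *If SCAN$(p,\tau)$ returns $S$, then $\rho^{|S|}\partial_Sp(x)>\tau$. If it returns $\bot$, then $\|p\|\le2\tau$.*

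Hence every input $F$ of ESTIMATE has $\|F\|\le\iota$. We call an input $(\ell,\sigma,(g_S)_S)$ of LEARN an *example at level $\ell$*, and identify $\sigma$ with $\pm1$. Its polynomials are $P=\sum_Sz^Sg_S$ and $\hat P=\sum_SX_Sg_S$, with the weights taken before the call. Its *size* is $P(x)+\hat P(x)$.

**Lemma 2.** *Every example has the following properties.*

- *(a) $g_S=0$ unless $\mathrm{lev}(S)=\ell$, and every monomial of $P$ has level $\ell$.*
- *(b) $\|P\|\le\iota$.*
- *(c) $\sigma(P(x)-\hat P(x))\ge\gamma(P(x)+\hat P(x))$, and the size is at least $\iota\rho^{-w}$.*

*Moreover, whenever line 8 is reached, $(1-\alpha)P(x)-8\le u_\ell\le P(x)$.*

Let $W$ be the sum of the polynomials $P$ of all examples so far. Define the ideal weight

$$X_S^*=\xi\exp\big((A_S^+(x)-A_S^-(x))/t_S\big).$$

**Lemma 3.** *At all times $\|W\|\le3LK\kappa$. Between calls of LEARN, $e^{-\gamma/8}\le X_S/X_S^*\le e^{\gamma/8}$ for every tuple $S$.*

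**Lemma 4.** *No present tuple ever reaches level $L$. The total number of examples is at most $N^{w+3}$.*

Lemma 3 takes the place of a bound on the dependency level. Lemma 4 shows that enforcing this bound discards no monomial present in $G$.

## V. LINK PREDICTION WITH PATH SUBGRAPHS

### A. Path Heuristics

Fix $k$, and let $\mathcal P_{uv}$ be the set of $u$–$v$ paths in $G$ with between 2 and $k$ links. Their union is the path subgraph of [1]. Give every potential path a public nonnegative weight. Let $s(u,v)$ be the total weight of $\mathcal P_{uv}$, and let $b(u,v)$ be the largest total weight of those paths that share one link. Then $s(u,v)$ is the value of a query of degree at most $k$ with down sensitivity $b(u,v)$. Theorem 1 gives the following.

**Corollary 1.** *In polynomial time and under $(\varepsilon,\delta)$-link DP, one can release scores $\hat s$ such that, with probability at least $1-\beta$, all pairs satisfy*

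$$(1-\alpha)\,s(u,v)-\Lambda\,b(u,v)\le\hat s(u,v)\le s(u,v).$$

*For common neighbors, $b(u,v)\le1$.*

The same holds for walks, which covers the truncated Katz index. Since scores are never overestimated, a pair $(u,v)$ stays ranked above every pair whose true score is below $(1-\alpha)s(u,v)-\Lambda b(u,v)$. In particular, for large $n$ the two pairs of Example 1 are ranked correctly.

### B. GNNs on Sampled Path Subgraphs

Fix $r$. Consider an SGNN that draws $r$ independent uniform paths from $\mathcal P_{uv}$ and is applied to their union. Its score and its clipped gradient both have the form $\phi(P_1,\dots,P_r)\in\mathbb R^d$, where $\phi$ is a public, efficiently computable map with $\|\phi\|_2\le C$. If there is no path, $\phi$ takes a public default value. The architecture is otherwise arbitrary.

Let $b_{uv}$ be the largest number of paths in $\mathcal P_{uv}$ through one link. Call $(u,v)$ *well connected* if $|\mathcal P_{uv}|\ge r(\Lambda/\alpha)^2b_{uv}>0$. For $k=2$, this asks for $r(\Lambda/\alpha)^2$ common neighbors.

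**Theorem 2.** *Let $\alpha\le1/4$, and take $\Lambda$ from Theorem 1 with $w=kr$ and $Q=(2d+1)n^2J$. For each of $J$ adaptively chosen maps $\phi$, a polynomial-time $(\varepsilon,\delta)$-link DP mechanism releases one vector of norm at most $C$ per node pair. With probability at least $1-\beta$, all these vectors are exact at pairs with no path, and within Euclidean distance $9\alpha C$ of $\mathbb E\phi$ at well-connected pairs.*

Taking $\phi$ to be the score gives private inference. For training, at each step release the gradient estimates $\hat g^+_{uv}$ and $\hat g^-_{uv}$ for the positive and the negative label. With public negative-sampling weights $\lambda_{uv}\in[0,1]$, form

$$\sum_{\{u,v\}\in U}\big(x_{uv}\,\hat g^+_{uv}+(1-x_{uv})\,\lambda_{uv}\,\hat g^-_{uv}\big).$$

The vectors are now public, so this sum has sensitivity $2C$, in place of the $2CM$ of [1]. Gaussian noise of standard deviation $O(C\sqrt{J\log(1/\delta)}/\varepsilon)$ makes $J$ such sums $(\varepsilon,\delta)$-link DP. Privacy parameters add when interactive mechanisms are interleaved [24]. Hence the model and all its predictions are jointly $(2\varepsilon,2\delta)$-link DP.

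The price is a bias. A well-connected pair contributes at most $9\alpha C$ to the error of the sum, a pair with no path contributes nothing, and any other pair contributes at most $2C$.

## VI. THEORETICAL ANALYSES

### A. Privacy Analysis

**Lemma 5.** *Suppose that valid executions of a reader on $Q$ queries take at most $B$ steps. Let $Z=\ln(2B/\min\{\beta,\delta\})$, and suppose that*

$$\kappa=\frac{\varepsilon}{Z\,(5+4\ln(2/\delta))}.$$

*Let TEST$(p)$ return 1 with probability $1/(1+e^{-Zp(x)})$, and abort if $B$ steps are exceeded. The resulting mechanism is $(\varepsilon,\delta)$-link DP. With probability at least $1-\beta$, its execution is valid and does not abort.*

### B. Utility Analysis

**Lemma 6.** *Algorithm 1 is a $(w,\alpha,\kappa,\Lambda)$-reader. For fixed $w$,*

$$\Lambda=O\big((\log N/(\alpha\kappa))^{C_w}\big),$$

*where $C_0=0$ and $C_w=1+3w(C_{w-1}+1)$.*

### C. Time Complexity Analysis

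Consider a valid execution. Each query uses at most $N^w(L+1)$ thresholds. By Lemma 1, each deletion step removes at least one monomial, so each threshold needs at most $N^w+1$ scans. A scan, a pass of ESTIMATE and a call of LEARN each take $N^{O(w)}$ operations and calls of READ. By Lemma 4, there are at most $N^{w+3}$ restarts in total.

Thus $Q$ queries cause $Q\cdot N^{O(w)}$ operations and queries of degree at most $w-1$. By induction, the total time is at most $B=Q\cdot N^{O(w^2)}$. This bound does not depend on $\alpha$ or $\kappa$. We may therefore fix $B$ first and then choose $\kappa$ as in Lemma 5. Lemmas 5 and 6 now prove Theorem 1.

## VII. LOWER BOUNDS

The relative error in Theorem 1 cannot be removed.

**Theorem 3.** *Let $s$ be a power of two. No $(1,0.1)$-link DP mechanism releases, with probability $0.99$, all common-neighbor counts within additive error $\sqrt s/20$ on every graph with $2s+1$ nodes and maximum degree at most $s+1$. Consequently, for small $\alpha$ and $n\ge1/\alpha^2$, guarantee (1) with these privacy and confidence parameters requires $\Lambda=\Omega(1/\alpha)$.*

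For the running time we use a parameterized form of learning parity with noise. The secret $s$ is uniform in $[m]^k$. A sample consists of a uniform $a\in\{0,1\}^{k\times m}$ and the label $\langle a,s\rangle\oplus\nu$. Here $\langle a,s\rangle=\bigoplus_ja_{j,s_j}$, and the noise bit $\nu$ equals 1 with probability $0.1$. Known algorithms for this problem take time $m^{\Omega(k)}$; see [25].

**Assumption 1.** *For every $c$ there is a $k$ such that every randomized algorithm running in time $m^c$ has advantage at most $m^{-c}$, for all large $m$, in distinguishing these samples from samples with uniform labels.*

A *$k$-hop parity query* marks some node pairs. It counts the $u$–$v$ walks of length $k$ that take an odd number of marked steps. It has degree at most $k$, and without privacy it is evaluated by message passing in time $O(kn^2)$.

**Theorem 4.** *Under Assumption 1, for every $c$ there is a $k$ such that no $(1,1/n)$-link DP mechanism running in time $n^c$ per query does the following for all large $n$: on every graph, it answers any $n^2$ $k$-hop parity queries, with probability $0.99$, all within error $q(x)/40+n^{0.49}\,\mathrm{DS}(q)$.*

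## VIII. CONCLUSION

For subgraph counts of bounded size, a small relative error removes the cost of data dependency, on every graph and in polynomial time. The additive error that remains is governed by the local sensitivity of each count alone. This gives one sensitivity analysis for all predictors built from such counts.

The result is asymptotic. Its exponents are large ($C_2=31$), and we make no claim of practicality. The optimal dependence on $\alpha$ remains open. So does the case of an arbitrary GNN applied to a whole path subgraph, since Theorem 2 covers only a bounded number of sampled paths.

## IX. APPENDIX

### A. Proof of Lemma 1

The first claim holds because READ never overestimates. For the second, let $S$ attain $\|p\|$. By (2), $\mathrm{DS}(\partial_Sp)\le\partial_Sp(x)/\rho$. Hence

$$\mathrm{READ}(\partial_Sp)\ge(1-\alpha'-\Lambda'/\rho)\,\partial_Sp(x)\ge\partial_Sp(x)/2.$$

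Since $S$ was not returned, $\|p\|/2\le\tau$. ∎

### B. Proof of Lemma 2

The family built in line 2 satisfies (a) by the definition of a core. It satisfies (b) because $P\preceq F$.

*Line 4.* This example has polynomials $P'=\sum_Sz^S\partial_Tg_S$ and $\hat P'=\partial_T\hat P$. Each monomial of $P'$ is a subset of a monomial of level $\ell$ and contains its core. This gives (a). Also $P'\preceq\partial_TP$, which gives (b) and $P'(x)\le\iota\rho^{-|T|}$. By Lemma 1, $\hat P'(x)>2\iota\rho^{-|T|}$. Hence

$$\hat P'(x)-P'(x)\ge(\hat P'(x)+P'(x))/3,$$

and (c) follows.

If the scan in line 4 returns $\bot$, then $\|\hat P\|\le4\iota$. By (2), $\Lambda'\,\mathrm{DS}(\hat P)\le4\iota\Lambda'/\rho\le1$. Therefore

$$(1-\alpha')\hat P(x)-1\le v\le\hat P(x).$$

*Line 6.* Outcome 1 implies

$$P(x)>(1+5\gamma)v+3\ge(1+3\gamma)\hat P(x)+1.$$

Since $(1+3\gamma)(1-\gamma)\ge1+\gamma$, property (c) holds, with size at least 1.

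*Line 7.* Outcome 1 implies $P(x)<(1-5\gamma)\hat P(x)-1$. Again (c) holds, with size at least 1.

*Line 8.* Both outcomes were 0, so $(1-5\gamma)v-3<P(x)<(1+5\gamma)v+5$. Thus $u_\ell\le P(x)$, and

$$u_\ell\ge\frac{1-5\gamma}{1+5\gamma}\,(P(x)-5)-3\ge(1-10\gamma)P(x)-8.\qquad∎$$

### C. Proof of Lemma 3

We use induction on the calls of LEARN, with the additional invariant that $W_S(x)\le2Kt_S$ between calls.

By (b), line 11 increases $W_S(x)$ by at most $\iota\rho^{-|S|}\le t_S$. So $W_S(x)\le3Kt_S$ after that line. By (a), a tuple at level $L$ lies in no monomial of an example, so it accumulates nothing and is not promoted again. Hence $\partial_SW$ is a sum of at most $L$ polynomials, one for each level below $L$ that $S$ has occupied, and each has value at most $3Kt_S$. This proves $\|W\|\le3LK\kappa$.

Let $p$ be one of $W_S,A_S^+,A_S^-$. Since $g_S\preceq\partial_SP$ in every example, we have $p\preceq W_S\preceq\partial_SW$. By (2), $\mathrm{DS}(p)\le3LKt_S/\rho$. Therefore

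$$0\le p(x)-\mathrm{READ}(p)\le3\alpha'Kt_S+3\Lambda'LKt_S/\rho=\gamma t_S/8.$$

Applied to $A_S^+$ and $A_S^-$, this gives the bound on $X_S/X_S^*$. Applied to $W_S$, it shows that a tuple that is not promoted has $W_S(x)\le2Kt_S$. A promoted tuple has $W_S=0$. The invariant is restored. ∎

### D. Proof of Lemma 4

Stop the execution after any call of LEARN. Let $R_\ell$ be the total size of the examples at level $\ell$. Let $\mu_\ell$ be the sum of $t_S$ over the present tuples of level at least $\ell$, so that $\mu_0\ge\mu_1\ge\cdots$. Put $t_*=\kappa\rho^{-w}$, which is a lower bound on every $t_S$.

*Step 1: the examples at each level have bounded total size.* Fix $\ell<L$. While $S$ is at level $\ell$, define

$$\Phi_S=t_S\big(X_S^*-x^S-x^S\ln X_S^*\big)\ge0.$$

When $S$ is promoted, freeze $\Phi_S$ at its value just before the reset. On arrival at level $\ell$ we have $X_S^*=\xi$, so $\Phi_S\le t_S(\xi+Lx^S)$. Since $\rho^w<N$, we have $\sum_St_S\xi\le\kappa/N\le t_*$. The values on arrival therefore sum to at most $L\mu_\ell+t_*$.

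Consider an example at level $\ell$. By (a), it changes only ideal weights at level $\ell$, apart from resets. Write $g=g_S(x)$ and $y=g/t_S$. By (b), $y\le\iota/\kappa=\gamma/4$. Line 11 multiplies $X_S^*$ by $e^{\sigma y}\le1+\sigma y+y^2$. So $\Phi_S$ changes by

$$t_SX_S^*(e^{\sigma y}-1)-\sigma gx^S\le\sigma g(X_S^*-x^S)+ygX_S^*.$$

By Lemma 3, $|X_S^*-X_S|\le\gamma X_S/7$, and hence $yX_S^*\le2\gamma X_S/7$. Summing over $S$ and using (c), the total change is at most

$$-\sigma\big(P(x)-\hat P(x)\big)+\tfrac{3\gamma}{7}\hat P(x)\le-\tfrac\gamma2\big(P(x)+\hat P(x)\big).$$

Examples at other levels do not change these potentials. Since the potentials are nonnegative,

$$R_\ell\le\frac{2L}{\gamma}(\mu_\ell+t_*). \tag{3}$$

*Step 2: the levels shrink.* Suppose that $S$ was promoted from level $\ell$. Since READ never overestimates, $W_S(x)\ge Kt_S$ at that moment. This amount accumulated while $S$ had level $\ell$, so by (a) it came from examples at levels at least $\ell$.

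A monomial contains fewer than $2^w$ tuples, so every example satisfies $\sum_Sx^S\partial_SP(x)\le2^wP(x)$. Summing over present tuples and using (3) gives

$$K\mu_{\ell+1}\le2^w\sum_{j=\ell}^{L-1}R_j\le\frac{2^{w+1}L^2}{\gamma}(\mu_\ell+t_*)=\frac K4(\mu_\ell+t_*).$$

Also $\mu_0\le N^w\kappa\le N^{w+1}t_*\le2^Lt_*$. It follows that

$$\mu_L\le4^{-L}\mu_0+t_*/3<t_*.$$

A present tuple at level $L$ would contribute at least $t_*$ to $\mu_L$, so there is none.

*Step 3: counting examples.* By (c), each example has size at least $\gamma t_*/4$. By (3), there are at most $16L^2N^{w+1}/\gamma^2$ examples. This is at most $N^{w+3}$, because $4L/\gamma\le\Lambda<N$. ∎

### E. Proof of Lemma 5

Each test violates validity with probability at most $e^{-Z}$. So the execution is valid except with probability $\min\{\beta,\delta\}/2$, and a valid execution does not abort.

Fix the analyst's randomness. The transcript is then a function of the test outcomes $o_1,o_2,\dots$, and the $i$th polynomial $p_i$ is a function of the earlier outcomes. Let $x'$ differ from $x$ in coordinate $e$. By multilinearity,

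$$a_i:=Z|p_i(x)-p_i(x')|=Z|\partial_ep_i(x)|.$$

Put $A=Z\kappa\le1$. In an execution valid for $x$, (R2) gives $a_i\le A$ and $\sum_io_ia_i\le A$.

Let $h_i$ be the conditional probability of $o_i=1$ under $x$. For outcome 1, the likelihood ratio of $x$ to $x'$ is at most $e^{a_i}$. For outcome 0 and $a_i\le1$, it equals

$$1-h_i+h_ie^{Z(p_i(x')-p_i(x))}\le e^{2h_ia_i}.$$

So the log-likelihood ratio of a valid execution is at most $A+2\sum_ih_ia_i$.

Let $b_i=\min\{a_i/A,1\}$. Since $1-e^{-b}\ge b/2$ on $[0,1]$, the process $\exp\sum_{i\le j}(h_ib_i/2-o_ib_i)$ is a supermartingale under $x$. By Markov's inequality, except with probability $\delta/2$,

$$\sum_ih_ib_i\le2\sum_io_ib_i+2\ln(2/\delta).$$

Hence, except with probability $\delta$ under $x$, the log-likelihood ratio is at most $A(5+4\ln(2/\delta))=\varepsilon$. This holds for every ordered pair of neighboring graphs, which gives Definition 2. ∎

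### F. Proof of Lemma 6

*(R1).* The deletion loop ends by Lemma 1, and the restarts end by Lemma 4. During the final pass of ESTIMATE$(F)$ no level changes. By Lemma 4, monomials of level $L$ vanish at $x$. So the values $P(x)$ in this pass sum to $F(x)$, and Lemma 2 gives

$$(1-\alpha)F(x)-8L\le\mathrm{ESTIMATE}(F)\le F(x).$$

Thus $a_\tau\le q_\tau(x)\le q(x)-c_\emptyset$ for every $\tau$, which proves the upper bound in (1). If $\mathrm{DS}(q)=0$, then $q(x)=c_\emptyset$ and the answer is exact.

Otherwise, let $c$ be the largest coefficient of a present nonempty monomial. Then $c\le\mathrm{DS}(q)\le N^wc$, so one of the thresholds satisfies

$$\rho^w\mathrm{DS}(q)\le\tau\le2\rho^w\mathrm{DS}(q).$$

For a present tuple $S$ and any $e\in S$, we have $\partial_Sq(x)\le\partial_eq(x)\le\mathrm{DS}(q)$. By Lemma 1, the scans at this threshold never return a present tuple. Every deleted monomial therefore vanishes at $x$, and

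$$a_\tau\ge(1-\alpha)(q(x)-c_\emptyset)-16L\tau/\iota\ge(1-\alpha)(q(x)-c_\emptyset)-\Lambda\,\mathrm{DS}(q).$$

*(R2).* The tests inside READ satisfy (R2) with $\kappa/2$. A test in line 6 or 7 has $|\partial_ep(x)|=\partial_eP(x)\le\iota/\rho\le\kappa$. If its outcome is 1, then $P$ is added to $W$. By Lemma 3, these tests contribute at most $\partial_eW(x)\le3LK\kappa/\rho\le\kappa/2$.

*The overhead.* Put $Y=\log N/(\alpha\kappa)$. Both $L/\alpha'$ and $\log N/(\alpha'\kappa/2)$ are $O(Y^3)$. By induction, $\rho=O(Y^{3C_{w-1}+3})$. Hence $\Lambda=O(Y\rho^w)=O(Y^{C_w})$. ∎

### G. Proof of Theorem 2

Scale so that $C=1$. Let $\psi=(\psi_1,\dots,\psi_{2d})$ list the positive and negative parts of the coordinates of $\phi$, so that $\|\psi\|_2\le1$. Put $\psi_0=1$. For each pair $(u,v)$ and each $0\le i\le2d$, ask the query

$$q_i(z)=\sum_{P_1,\dots,P_r}\psi_i(P_1,\dots,P_r)\,z^{P_1\cup\dots\cup P_r},$$

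where the sum is over potential $u$–$v$ paths with 2 to $k$ links. Let $y_i$ be the answers, and put $y=(y_1,\dots,y_{2d})$. If $y_0=0$, output the default value. Otherwise, subtract the negative half of $y/y_0$ from its positive half and project onto the unit ball.

Assume (1) for all queries. If there is no path, then $y_0=0$ and the output is exact. Now let the pair be well connected, and put $D=|\mathcal P_{uv}|^r$. Then $q_i(x)=D\,\mathbb E\psi_i$. A given link lies on one of the sampled paths with probability at most $rb_{uv}/|\mathcal P_{uv}|\le(\alpha/\Lambda)^2$. By Cauchy–Schwarz,

$$\mathrm{DS}(q_i)\le D\,(\alpha/\Lambda)\sqrt{\mathbb E\psi_i^2}.$$

So (1) gives $\|y/D-\mathbb E\psi\|_2\le2\alpha$, $\|y/D\|_2\le1$ and $1-2\alpha\le y_0/D\le1$. Hence

$$\|y/y_0-\mathbb E\psi\|_2\le2\alpha+\frac{2\alpha}{1-2\alpha}\le6\alpha.$$

The subtraction multiplies this error by at most $\sqrt2$, and the projection does not increase it. ∎

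### H. Proof of Theorem 3

Let $H$ be an $s\times s$ Hadamard matrix whose first row is all ones, and let $y$ be uniform in $\{0,1\}^s$. Take nodes $u,v_1,\dots,v_s,m_1,\dots,m_s$. Link $v_i$ to $m_j$ when $H_{ij}=1$, and link $u$ to $m_j$ when $y_j=1$. Writing CN for the number of common neighbors,

$$(Hy)_i=2\,\mathrm{CN}(u,v_i)-\mathrm{CN}(u,v_1).$$

Additive error $\Delta$ therefore yields each entry of $Hy$ within $3\Delta$. Since $H/\sqrt s$ is orthogonal, it yields $y$ within Euclidean distance $3\Delta$. Rounding then errs in at most $36\Delta^2$ coordinates. For $\Delta=\sqrt s/20$ and success probability $0.99$, the expected fraction of wrong bits is at most $0.1$.

However, link DP forces each bit to be guessed wrongly with probability at least $0.9/(1+\exp(1))>0.24$. This is a contradiction.

For the last claim, pad the graph with isolated nodes. The counts used are at most $s$ and have down sensitivity at most 1, so (1) requires $\alpha s+\Lambda>\sqrt s/20$. Take $s$ to be the largest power of two that is at most $(40\alpha)^{-2}$. Then $\Lambda>\sqrt s/40=\Omega(1/\alpha)$. ∎

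### I. Proof of Theorem 4

We may assume $c\ge1$. Take $k$ from Assumption 1 for the exponent $2c+8$, and suppose that the mechanism exists for $(k+1)$-hop queries.

*The graph.* The nodes are $u$, $v$ and all triples $(i,j,y)\in[m]\times[k]\times[m]$, so $n=km^2+2$. Put $u$ in layer 0 and $(i,j,y)$ in layer $j$. Draw independent secrets $s^1,\dots,s^m$. The graph consists of the $m$ link-disjoint paths

$$u,\ (i,1,s^i_1),\ \dots,\ (i,k,s^i_k),\ v.$$

These are its only $u$–$v$ walks of length $k+1$.

*The queries.* For each $t\le J=m^3$, draw $p_t$ uniformly from $[0,1]$. For each $i$, independently draw a bit $b_{it}$ with mean $p_t$ and a sample $(a^{it},\langle a^{it},s^i\rangle\oplus\nu_{it})$. Query $t$ uses the following marks, where 1 means marked.

- Pairs joining layer $j-1$ to $(i,j,y)$ get the mark $a^{it}_{j,y}$.
- Pairs joining $(i,k,y)$ to $v$ get the mark $\langle a^{it},s^i\rangle\oplus\nu_{it}\oplus b_{it}$.

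Path $i$ then has parity $b_{it}\oplus\nu_{it}$. Each query has value at most $m$ and down sensitivity at most 1. So for large $m$, the promised error is at most $m/20$.

*Correlation.* Let $f_t$ be the answer divided by $m$ and clipped to $[0,1]$, and let $h(p)=\mathbb E[f_t\mid p_t=p]$. Accuracy gives $|h(p)-(0.1+0.8p)|\le0.06$. The answer depends on $p_t$ only through the bits $b_{it}$. As in [23], differentiating their law and integrating by parts gives

$$\mathbb E\Big[f_t\sum_i(b_{it}-p_t)\Big]=\int_0^1p(1-p)h'(p)\,dp=\int_0^1(2p-1)h(p)\,dp\ge\frac{0.8}{6}-0.03>0.1.$$

Choose $i$ uniformly and put $Y=\sum_tf_t(b_{it}-p_t)$. Then $\mathbb EY\ge J/(10m)$ and $Y\le J$. Hence the event $Y\ge J/(20m)$ has probability at least $1/(20m)$.

*The distinguisher.* Delete the $k+1$ links of path $i$ and keep the queries unchanged. By group privacy, the event still has probability at least

$$\frac{\exp(-k-1)}{20m}-\frac{k+1}{n}=\Omega(1/m).$$

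This experiment uses $s^i$ only through its samples. If their labels are replaced by uniform bits, then, given the $p_t$, all answers are independent of the bits $b_{it}$. Hoeffding's inequality then bounds the probability of the event by $\exp(-m/200)$.

Simulating the experiment thus distinguishes the two kinds of samples with advantage $\Omega(1/m)$. It takes time $O(J(n^c+n^2))\le m^{2c+8}$ for large $m$. This contradicts Assumption 1. ∎
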